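\documentclass[fleqn,usenatbib,onecolumn]{mnras}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}

\title[The cost of frequentist coverage]{The asymptotic cost of frequentist coverage for model-independent likelihoods with a simulated covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A survey usually releases one likelihood, to which many models are later fitted. When its covariance matrix comes from $n_s$ simulations of $n_d$ data points, the frequentist matching prior of Percival et al.\ inflates parameter variances by the Dodelson--Schneider factor $1/(1-c)$, where $c=n_d/n_s$. We ask how much of this loss a better prior or covariance estimator could avoid. We take Gaussian data, let $n_s,n_d\to\infty$ at fixed $c$, and allow any model-independent likelihood whose posteriors are asymptotically Gaussian. Coverage is required at all levels, for all one-parameter linear models, at a fiducial covariance and at covariances differing from it in one mode. The resulting bounds hold for all but a vanishing fraction of models, even when the fiducial covariance is exactly right. If coverage must match the posterior probability and $c\le1/4$, none of the loss can be avoided, and the Percival et al.\ posterior is the asymptotically unique optimum. The threshold is sharp: for $1/4<c<1$ we construct a randomised matching likelihood that improves on it. If over-coverage is allowed, the optimal inflation is $1+c$ for $c\le3-2\sqrt2$ and $2(\sqrt2-1)(1+\sqrt c)$ otherwise, including when $n_s<n_d$. If only a $k$-dimensional space of models is to be fitted, the same results hold with $c=k/n_s$.
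\end{abstract}

\begin{keywords}
methods: statistical -- methods: data analysis -- cosmology: observations
\end{keywords}

\section{Introduction}

Many cosmological analyses take their covariance matrix from simulations. The noise in this matrix widens parameter constraints, and reducing it is expensive. We would therefore like to know how much of the widening comes from the method of analysis, and how much is forced on any method whose error bars can be trusted.

We first fix the notation. The data $x_0$ are Gaussian, with dimension $n_d$, mean $\mu$ and unknown positive-definite covariance $\Sigma$. After removing their mean, $n_s$ independent simulations with this covariance are equivalent to $n=n_s-1$ independent vectors $x_i\sim N(0,\Sigma)$, with sample covariance
\begin{equation}
S=\frac1n\sum_{i=1}^n x_ix_i^T .
\end{equation}
We fit the amplitude $\theta$ of a template $e$, so that $\mu=\theta e$, using a uniform prior on $\theta$. With $\Sigma$ known, the posterior variance would be $F_\Sigma^{-1}$, where $F_\Sigma=e^T\Sigma^{-1}e$. All limits are taken as $n_s,n_d\to\infty$ with $n_d/n_s\to c\in(0,\infty)$. We write $o_P(1)$ for a quantity that tends to zero in probability, and $O_P(1)$ for one that is tight.

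\citet{H07} drew attention to the bias of $S^{-1}$. \citet{DS13} showed that weighting the data by $S^{-1}$ increases the variance of the best fit by a factor that tends to $1/(1-c)$. \citet{SH16} marginalised over $\Sigma$ with the independence Jeffreys prior, obtaining a t-distribution whose width does not include this scatter. \citet[hereafter P22]{P22} chose the exponent in a power-law prior on $|\Sigma|$ so that it does, and suggested examining priors that are not power laws.

Many methods aim to reduce the scatter itself. They include shrinkage \citep{PS08,J17,M26}, tapering \citep{PS15}, expansion around an analytic covariance \citep{FE18} and informative priors \citep{HT19}. Their error bars are generally checked on examples, and \citet{F26} found that denoised estimators can give constraints that are too tight. \citet{HFG24} found numerically that simulation-based inference retains its coverage but suffers at least the Dodelson--Schneider inflation. A bound for the worst-case $\Sigma$ would say little about methods that use prior knowledge, since they are designed to do well only at realistic covariances. We need a bound that holds at the covariance most favourable to the method.

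In this paper we derive such bounds, for every likelihood that is constructed without knowing the template and gives asymptotically Gaussian posteriors. Let $\Sigma_0$ be any fiducial covariance, and require coverage for every template whenever $\Sigma$ differs from $\Sigma_0$ by a small excess of variance in one mode. We find the following at $\Sigma=\Sigma_0$, for all but a vanishing fraction of templates. With matching coverage and $c\le1/4$, the variance inflation is at least $1/(1-c)$. In this range, no other prior in our class improves on that of P22. The threshold $c=1/4$ is sharp for our class of likelihoods. With over-coverage allowed, we find the optimal inflation for every $c$, and it agrees with the Dodelson--Schneider factor to first order in $c$.

The proof uses a mode that is too weak to be located from the simulations. The threshold for this was found by \citet{BBP05} and \citet{BS06}, and \citet{OMH13} proved contiguity below it. That undetectable alternatives limit the size of confidence sets is also a known principle \citep{L97,CN15,CG17}. Here, however, the alternative is easy to detect once the template is given, because $e^TSe$ measures the variance along $e$. The obstruction arises only because one likelihood must serve all templates, and our main step is to turn this requirement into a quadratic inequality.

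Section~\ref{sec:like} defines the likelihoods considered, and Section~\ref{sec:var} derives the inequality. We apply it to matching likelihoods in Section~\ref{sec:match} and to conservative likelihoods in Section~\ref{sec:cons}. Section~\ref{sec:sub} treats restricted families of models and fits with several parameters. Section~\ref{sec:sum} collects the results, and Section~\ref{sec:conc} discusses their scope.

\section{Choice of likelihood to use in a model fit}\label{sec:like}

\subsection{Model-independent likelihoods}

By a \emph{likelihood} we mean a non-negative measurable function $L(x_0-\mu)$ of the residual. It may depend in any way on the simulations, on $n_s$ and $n_d$, on fixed information such as $\Sigma_0$, and on independent random numbers. It may not depend on the template. This includes a Gaussian with any estimate of the precision matrix, and the result of marginalising over $\Sigma$ with any prior that does not involve the model.

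The posterior is proportional to $L(x_0-\theta e)$. Let $\hat\theta$ be its median and $\hat\sigma$ the half-width of its equal-tailed $1\sigma$ interval. If it is improper, we set $\hat\theta=e^Tx_0/|e|^2$ and $\hat\sigma=1$. We define
\begin{equation}
J=\hat\sigma^{-2},\qquad D=\hat\sigma^2F_\Sigma ,
\end{equation}
so that $D$ is the inflation of the quoted variance.

Fix a sequence of fiducial covariances $\Sigma_0$, and change the data coordinates so that $\Sigma_0=I$. We may take $|e|=1$ and a true amplitude $\theta=0$. The single-mode perturbations of $\Sigma_0$ are
\begin{equation}
\cN=\{I+\lambda ww^T:\ |w|=1,\ 0\le\lambda\le\sqrt c\}.
\end{equation}
We use three properties. Each must hold along every sequence of templates and of covariances in the stated class, and therefore holds uniformly. Throughout, $Z$ is a standard Gaussian variable.
\begin{enumerate}
\item $L$ is \emph{regular} if, for $\Sigma\in\cN$, the posterior is proper with probability tending to one, its total variation distance from $N(\hat\theta,\hat\sigma^2)$ is $o_P(1)$, and $\log D=O_P(1)$.
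\item $L$ is \emph{conservative} on a class of covariances if, for every $z>0$,
\begin{equation}\label{eq:cov}
\limsup P(|\hat\theta-\theta|>z\hat\sigma)\le P(|Z|>z).
\end{equation}
\item $L$ is \emph{matching} on the class if the probability on the left of Eq.~\ref{eq:cov} converges to the right-hand side.
\end{enumerate}
As in P22, repeated trials redraw both the data and the simulations. A \emph{typical template} is one drawn uniformly from the unit sphere, independently of everything else. A bound that holds in probability for a typical template holds for all but a vanishing fraction of fixed templates.

\subsection{Likelihoods based on the sample covariance}\label{sec:sample}

For a Gaussian likelihood with precision matrix $\Psi$, we have $J=e^T\Psi e$. Given $\Psi$, the ratio $\hat\theta/\hat\sigma$ is Gaussian with zero mean and variance
\begin{equation}\label{eq:sand}
e^T\Psi\Sigma\Psi e\,/\,e^T\Psi e .
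\end{equation}
Let $c<1$ and $F_S=e^TS^{-1}e$. The standard results on partitioned Wishart matrices \citep[section 3.2]{M82} give, in distribution,
\begin{equation}\label{eq:wish}
\frac{F_S}{F_\Sigma}=\frac{n}{\chi^2_{n-n_d+1}},\qquad
\frac{F_\Sigma\,e^TS^{-1}\Sigma S^{-1}e}{F_S^2}=1+\frac{\chi^2_{n_d-1}}{\chi^2_{n-n_d+2}} .
\end{equation}
Both tend to $1/(1-c)$. Thus $\Psi=(1-c)^2S^{-1}$ makes Eq.~\ref{eq:sand} tend to one, with $D\to1/(1-c)$, for every $\Sigma$ and $e$.

The P22 likelihood is $(1+r^TS^{-1}r/n)^{-m/2}$, where $r$ is the residual and their exponent satisfies $m/n\to1-c$. Its posterior is a t-distribution with $m-1$ degrees of freedom, the same centre as above, and squared scale $(n+\chi^2_{\min})/[(m-1)F_S]$. Here $\chi^2_{\min}/n$ is distributed as the last ratio in Eq.~\ref{eq:wish}. This likelihood is therefore regular, and matching for all covariances, with $D\to1/(1-c)$.

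We also need a matching likelihood that exists for every $c$. Let $M$ be a uniformly random matrix with $k=\lfloor\min(n_d,n/2)\rfloor$ orthonormal rows, and set
\begin{equation}\label{eq:fall}
\Psi=(1-k/n)^2M^T(MSM^T)^{-1}M .
\end{equation}
Applying Eq.~\ref{eq:wish} to the compressed data shows that Eq.~\ref{eq:sand} again tends to one for every $\Sigma$. This likelihood is regular because $|Me|^2=k/n_d+o_P(1)$.

\section{Parameter variances from the posterior and from repeated trials}\label{sec:var}

In this section $L$ is any regular likelihood that is conservative on $\cN$.

\subsection{Results from random matrix theory}

Write $x=x_0$. Let $X$ be the $n_s\times n_d$ matrix with rows $x_0,\dots,x_n$, and let $Y=X^TX/n_s$. We use the following published facts, which hold for both $Y$ and $S$.

If $\Sigma=I$, the eigenvalue distribution converges to the Marchenko--Pastur law $\rho$. This has mean $1$, second moment $1+c$, and mass $(1-1/c)_+$ at zero. The largest eigenvalue tends to $(1+\sqrt c)^2$ and, for $c<1$, the smallest tends to $(1-\sqrt c)^2$ \citep{BS10}. If $\Sigma=I+\lambda ww^T$ with $|w|=1$ and $0<\lambda<\sqrt c$, the limiting law and the limit of the largest eigenvalue are unchanged \citep{BS06}. For such $\lambda$, define
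\begin{equation}\label{eq:zeta}
\omega=1+\lambda,\qquad \zeta=\zeta(\lambda)=(1+\lambda)(1+c/\lambda),\qquad R=(\zeta-Y)^{-1}.
\end{equation}
The function $\zeta(\lambda)$ decreases to $(1+\sqrt c)^2$ as $\lambda\uparrow\sqrt c$, and \citep[equations 3.5--3.7]{OMH13}
\begin{equation}\label{eq:stj}
\int\frac{d\rho(y)}{\zeta-y}=\frac{\lambda}{c\,\omega}.
\end{equation}

Put $\ip ab=a^Tb/n_d$. The law of $X$ is invariant under rotations acting on the left. Given $Y$, the vector $x$ is therefore distributed as $X^Tu$, with $u$ an independent uniform unit vector. If $Y\phi(Y)$ has bounded norm, $x^T\phi(Y)x$ then has conditional mean $\Tr[Y\phi(Y)]$ and conditional variance $O(n_s)$. For $\Sigma=I$ this gives, in probability,
\begin{equation}\label{eq:forms}
\ip xx\to1,\quad \ip x{Rx}\to\frac\lambda c,\quad \ip x{R^{-1}x}\to\lambda+\frac c\lambda,\quad
\ip x{Y^+Rx}\to\frac{\lambda}{c\,\omega}-\frac{(1-1/c)_+}{\zeta},
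\end{equation}
where $Y^+$ is the pseudo-inverse.

\subsection{A mode hidden in the simulations}

We compare two experiments. In each we draw a vector $v$ and fit the template $e=v/|v|$. Under $P_0$, we take $\Sigma=I$ and an independent $v\sim N(0,I/n_d)$, so the template is typical.

To define $P_\lambda$, fix $\lambda<\lambda_1<\sqrt c$ and put $r_*=\lambda/\omega$ and $r_1=\lambda_1/(1+\lambda_1)$. Draw $v$ with density proportional to
\begin{equation}\label{eq:plant}
(1-|v|^2)^{-n_s/2}\exp(-n_s\zeta|v|^2/2)\quad\text{on }|v|^2\le r_1,
\end{equation}
and generate $X$ with $\Sigma=(I-vv^T)^{-1}\in\cN$. The excess variance now lies along the template. Below, conditioning on $X$ includes conditioning on any random numbers used by $L$.

The last statement of the following lemma is a version of the contiguity result of \citet{OMH13}. The density in Eq.~\ref{eq:plant} is chosen so that the conditional law of $v$ can also be read off.

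\begin{lemma}\label{lem:hide}
Under $P_\lambda$, $|v|^2\to r_*$ in probability, $\|R\|$ is bounded by a constant with probability tending to one, and the law of $v$ given $X$ is within $o_P(1)$ of $N(0,R/n_s)$ in total variation. Any events determined by $X$ whose $P_\lambda$ probability tends to zero also have $P_0$ probability tending to zero.
\end{lemma}

\begin{pf}
The density of $r=|v|^2$ is proportional to $r^{n_d/2-1}(1-r)^{-n_s/2}\exp(-n_s\zeta r/2)$. At $r=l/(1+l)$, its logarithmic derivative divided by $n_s/2$ tends to $\zeta(l)-\zeta(\lambda)$. This is positive for $l<\lambda$ and negative for $\lambda<l\le\lambda_1$, so $r\to r_*$ by Laplace's method.

Given $v$, the density of $X$ relative to $P_0$ is $(1-|v|^2)^{n_s/2}\exp(n_sv^TYv/2)$. Multiplying by Eq.~\ref{eq:plant}, the joint density is a constant times
\begin{equation}\label{eq:joint}
\exp[-n_s\,v^T(\zeta-Y)v/2]\quad\text{on }|v|^2\le r_1 .
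\end{equation}
Choose $\delta>0$ with $\zeta-\delta>(1+\sqrt c)^2$ and $r_*+\delta<r_1$. Let $\cG$ be the event that $\|Y\|\le\zeta-\delta$ and $\Tr R/n_s\le r_*+\delta$. By Eq.~\ref{eq:stj}, its probability tends to one under both laws. For $P_\lambda$ we use that the excess variance is a rank-one perturbation of $XX^T$, which is largest at strength $\lambda_1$. On $\cG$, Chebyshev's inequality shows that $N(0,R/n_s)$ gives mass $1-O(1/n_s)$ to $|v|^2\le r_1$. This proves the claim about the conditional law.

Integrating Eq.~\ref{eq:joint} over $v$, the likelihood ratio of $X$ on $\cG$ is $\Lambda=C_n\exp(\Phi)[1-o(1)]$. Here $C_n$ is not random and, in terms of the eigenvalues $y_j$ of $Y$,
\begin{equation}
\Phi=-\frac12\sum_j\log[\zeta-\min(y_j,\zeta-\delta)] .
\end{equation}
Each term is a Lipschitz function of $\sqrt{y_j}$. By the Hoffman--Wielandt inequality, $\Phi$ is a Lipschitz function of $X$ with constant $O(\sqrt{n_d/n_s})=O(1)$. Let $\bar\Phi$ be its $P_0$ mean. Gaussian concentration gives $\Phi-\bar\Phi=O_P(1)$ and $E_0\exp(\Phi-\bar\Phi)\le K$ for a constant $K$. Since $P_\lambda(\cG)\le KC_n\exp\bar\Phi$, the numbers $C_n\exp\bar\Phi$ are bounded away from zero. Hence $1/\Lambda=O_P(1)$ under $P_0$. The last claim follows from $P_0(A)\le P_0(\Lambda<\epsilon)+P_\lambda(A)/\epsilon$.
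\end{pf}

\subsection{Coverage as a quadratic inequality}

For a Gaussian likelihood, $J\hat\theta=s^Te$, where the score $s=\Psi x$ does not depend on the template. Every regular likelihood has an effective score of this kind, even if it is not differentiable. This is where model independence is used.

\begin{lemma}\label{lem:score}
There is a vector $s$, determined by $X$ and not depending on $\lambda$, such that $\ip ss=O_P(1)$ and $J\hat\theta=s^Te+o_P(1)$ under $P_0$ and under every $P_\lambda$.
\end{lemma}

The proof is in Appendix~\ref{app:score}. We can now compare the quoted variance with the scatter in repeated trials.

\begin{lemma}\label{lem:ineq}
Under $P_0$, the variables $J$ and $\ip sx$ have the same limit laws along subsequences, and for every $0<\lambda<\sqrt c$,
\begin{equation}\label{eq:key}
\ip s{Rs}\le\omega^{-1}\ip s{Rx}+o_P(1).
\end{equation}
If $L$ is matching at $\Sigma=I$, then also
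\begin{equation}\label{eq:eq}
\ip ss=\ip sx+o_P(1).
\end{equation}
\end{lemma}

\begin{pf}
Work first under $P_\lambda$. Put $\xi=e^Tx$ and $\eta=\hat\theta-\xi$. Moving $x$ along $e$ translates the posterior, so $(J,\eta)$ depends on $x$ only through its component orthogonal to $e$. As $e$ is an eigenvector of $\Sigma$, the variable $\xi\sqrt{1-|v|^2}$ is standard Gaussian and independent of $(J,\eta)$.

By Lemma~\ref{lem:hide}, the pair $(s^Te,\xi)$ is also, given $X$, asymptotically a centred Gaussian with covariance
\begin{equation}
\Gamma=\frac{c}{r_*}\begin{pmatrix}\ip s{Rs}&\ip s{Rx}\\ \ip s{Rx}&\ip x{Rx}\end{pmatrix}.
\end{equation}
All these variables are tight. Pass to any subsequence on which they converge jointly in law, and keep the same symbols for the limits. Then $J>0$, and $\xi\sim N(0,\omega)$ is independent of $(J,\eta)$. A scale mixture of Gaussians determines its mixing law, so $\Gamma_{22}=\omega$ almost surely. Lemma~\ref{lem:score} now gives
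\begin{equation}
J\xi+J\eta=\beta\xi+\tau Z,\qquad \beta=\Gamma_{12}/\omega,\qquad \tau^2=\Gamma_{11}-\omega\beta^2,
\end{equation}
where $(\beta,\tau)$, $\xi$ and $Z$ are independent.

Conditioning on $\xi=t$ shows that $Jt+J\eta$ and $\beta t+\tau Z$ have the same law for almost every $t$. The characteristic functions of $(J,J\eta)$ and $(\beta,\tau Z)$ thus agree on a dense set, so these pairs have the same law. In particular $\beta>0$, and $\hat\theta/\hat\sigma=(J\xi+J\eta)/\sqrt J$ has the law of $(\beta\xi+\tau Z)/\sqrt\beta$. This is a scale mixture of Gaussians with random variance $\Gamma_{11}/\beta$.

If that variance exceeded one with positive probability, Eq.~\ref{eq:cov} would fail for large $z$. Hence $\Gamma_{11}\le\Gamma_{12}/\omega$ almost surely in every subsequential limit, which is Eq.~\ref{eq:key} under $P_\lambda$. That statement involves only $X$, so Lemma~\ref{lem:hide} transfers it to $P_0$.

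The same argument applies directly under $P_0$, with $\omega=1$ and with $cR/r_*$ replaced by $I$. There $\beta$ is the limit of $\ip sx$, and it has the law of $J$. Matching forces the random variance $\Gamma_{11}/\beta$ to equal one, which is Eq.~\ref{eq:eq}.
\end{pf}

\section{Frequentist matching likelihoods}\label{sec:match}

Define
\begin{equation}\label{eq:Dm}
D_{\rm match}(c)=\begin{cases}1/(1-c),&c\le1/4,\\[2pt] 4\max(c,\sqrt c)/(1+\sqrt c),&c>1/4.\end{cases}
\end{equation}

\begin{theorem}\label{thm:match}
(i) If $L$ is regular and matching on $\cN$, then $D\ge D_{\rm match}(c)-o_P(1)$ for a typical template at $\Sigma=\Sigma_0$.

(ii) For $c\le1/4$ the P22 likelihood attains this bound. If another $L$ as in (i) attains it, then for a typical template at $\Sigma_0$ its posterior is within $o_P(1)$ of the P22 posterior in total variation.

(iii) For $1/4<c<1$ there are $\epsilon>0$ and a regular randomised likelihood that is matching for all covariances and has $D\le1/(1-c)+o_P(1)$ for all of them. At $\Sigma_0$ it has $D\le1/(1-c)-\epsilon+o_P(1)$ for every template.
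\end{theorem}

\subsection{The lower bound and its uniqueness}

Since $YR=\zeta R-I$, Eqs~\ref{eq:key} and \ref{eq:eq} give
\begin{equation}
\ip sx\le2\kappa\ip s{Rx}-\ip s{YRs}+o_P(1),\qquad \kappa=\frac{\zeta}{2\omega}=\frac{\lambda+c}{2\lambda}.
\end{equation}
The vector $x$ lies in the range of $Y$. With $s'=s-\kappa Y^+x$, completing the square gives
\begin{equation}\label{eq:square}
\ip sx+\ip{s'}{YRs'}\le\kappa^2\ip x{Y^+Rx}+o_P(1).
\end{equation}
The second term on the left is non-negative with probability tending to one.

For $c<1/4$, choose $\lambda=c/(1-2c)$, which is then smaller than $\sqrt c$. We have $\kappa=1-c$ and $\lambda/(c\omega)=1/(1-c)$, so the right-hand side tends to $1-c$ by Eq.~\ref{eq:forms}. For $c\ge1/4$, let $\lambda\uparrow\sqrt c$ after taking the limit in $n_s$. Then $\kappa\to(1+\sqrt c)/2$, and the last limit in Eq.~\ref{eq:forms} tends to $1/[\max(c,\sqrt c)(1+\sqrt c)]$. In both cases $\ip sx\le1/D_{\rm match}+o_P(1)$. As $J=1/D$ has the same limit laws as $\ip sx$, this proves (i).

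Section~\ref{sec:sample} showed that the P22 likelihood attains the bound for $c\le1/4$. Suppose that $L$ does too, so that $\ip sx\to1-c$. The eigenvalues of $YR$ are bounded away from zero with probability tending to one, by a constant that is uniform as $\lambda\uparrow\sqrt c$. Eq.~\ref{eq:square} therefore gives $|s-(1-c)Y^{-1}x|^2/n_d=o_P(1)$. By Lemma~\ref{lem:score}, $\hat\theta=e^TY^{-1}x+o_P(1)$. The same holds for the P22 likelihood. The two posteriors are asymptotically Gaussian with the same centre and width, which proves (ii).

\subsection{An improvement when $c>1/4$}\label{sec:improve}

For $1/4<c<1$ we can choose $\lambda$ with $\max(0,1-2c)<\lambda<\sqrt c$. With $\zeta$ as in Eq.~\ref{eq:zeta}, put
\begin{equation}\label{eq:omhat}
R_S=(\zeta-S)^{-1},\qquad \hat\omega=1+\frac1n\Tr(SR_S).
\end{equation}
At $\Sigma=I$, $\hat\omega\to1+\lambda>2(1-c)$. For a small fixed $\delta>0$, the event
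\begin{equation}
\cE=\{\delta I\preceq S\preceq(\zeta-\delta)I,\ \ \hat\omega\ge2(1-c)+\delta\}
\end{equation}
therefore has probability tending to one at $\Sigma=I$. Let $b=\delta^2/\zeta$ and $h(y)=(1-c)/y+b/(\zeta-y)$. On $\cE$ define
\begin{equation}\label{eq:newPsi}
\Psi=(1-c)^2S^{-1}+b\hat\omega R_S,\qquad
V=\Psi-Sh(S)^2=bR_S\,[\hat\omega-2(1-c)-bSR_S].
\end{equation}
Since $bSR_S\preceq\delta I$, the matrix $V$ is positive semi-definite. Draw $\gamma\sim N(0,V)$ once, and use
\begin{equation}
L(r)=\exp(-r^T\Psi r/2-\gamma^Tr).
\end{equation}
Outside $\cE$, use $\Psi=(1-c)^2S^{-1}$ and $V=0$.

The posterior is exactly Gaussian, with $J=e^T\Psi e$. On $\cE$ this is bounded above and below, so $L$ is regular. Given $S$, the ratio $\hat\theta/\hat\sigma$ is Gaussian with variance $e^T(\Psi\Sigma\Psi+V)e/J$. Appendix~\ref{app:match} proves that, for every sequence of covariances,
\begin{equation}\label{eq:loo}
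e^T\Psi\Sigma\Psi e=e^TSh(S)^2e+o_P(1)\quad\text{on }\cE .
\end{equation}
The variance thus tends to one on $\cE$, and it does so outside $\cE$ by Section~\ref{sec:sample}. Hence $L$ is matching. Finally, $J\ge(1-c)^2F_S$ always, while at $\Sigma=I$ we have $J\ge1-c+b/\zeta-o_P(1)$. This proves (iii).

\section{Conservative likelihoods}\label{sec:cons}

One might accept over-coverage in return for smaller error bars. Define
\begin{equation}\label{eq:Dc}
D_{\rm cons}(c)=\begin{cases}1+c,&c\le3-2\sqrt2,\\[2pt] 2(\sqrt2-1)(1+\sqrt c),&c>3-2\sqrt2.\end{cases}
\end{equation}

\begin{theorem}\label{thm:cons}
Let $0<c<\infty$.

(i) If $L$ is regular and conservative on $\cN$, then $D\ge D_{\rm cons}(c)-o_P(1)$ for a typical template at $\Sigma=\Sigma_0$.

(ii) For every $\epsilon\in(0,1)$ there is a regular likelihood that is conservative for all covariances and has $D\to D_{\rm cons}(c)/(1-\epsilon)$ in probability at $\Sigma_0$, for every template.
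\end{theorem}

\subsection{The lower bound}

For any $t>0$, Eq.~\ref{eq:key} gives $\ip sx\le\ip s{x+tRx/\omega}-t\ip s{Rs}+o_P(1)$. Maximising the right-hand side over $s$ and using Eq.~\ref{eq:forms},
\begin{equation}
\ip sx\le\frac{\lambda+c/\lambda}{4t}+\frac1{2\omega}+\frac{t\lambda}{4c\,\omega^2}+o_P(1).
\end{equation}
The best choice of $t$ leaves
\begin{equation}
\ip sx\le\frac{1+\sqrt{1+\lambda^2/c}}{2(1+\lambda)}+o_P(1).
\end{equation}
For $c<3-2\sqrt2$, the value $\lambda=2c/(1-c)$ is smaller than $\sqrt c$ and gives $1/(1+c)$. Otherwise we let $\lambda\uparrow\sqrt c$, which gives $(1+\sqrt2)/[2(1+\sqrt c)]$. These are $1/D_{\rm cons}$, so (i) follows from Lemma~\ref{lem:ineq}.

\subsection{A likelihood that approaches the bound}\label{sec:attain}

Let $f(y)=a-by$, where now
\begin{equation}
b=\begin{cases}(1-c)/(1+c)^2,&c\le3-2\sqrt2,\\[2pt] 1/[\sqrt{8c}\,(1+\sqrt c)],&c>3-2\sqrt2,\end{cases}\qquad a=b+\frac1{D_{\rm cons}(c)} .
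\end{equation}
Fix a small $\delta>0$, depending on $\epsilon$ and $c$. Choose $\lambda<\sqrt c$ with $c/\lambda<\sqrt c+\delta$, and $\zeta'$ with $(1+\sqrt c)^2<\zeta'<\zeta$. With $\hat\omega$ as in Eq.~\ref{eq:omhat}, let $\cE'$ be the event that
\begin{equation}\label{eq:check}
\|S\|\le\zeta',\qquad \frac{\zeta}{\hat\omega}\le1+\sqrt c+\delta,\qquad \frac{\Tr S^2}{n}-\left(\frac{\Tr S}{n}\right)^2\le c+\delta .
\end{equation}
We use $L(r)=\exp(-r^T\Psi r/2)$, with
\begin{equation}\label{eq:lin}
\Psi=(1-\epsilon)(aI-bS)\quad\text{on }\cE',
\end{equation}
and with Eq.~\ref{eq:fall} otherwise. The matrix in Eq.~\ref{eq:lin} need not be positive definite, but the posterior for any given template is proper with probability tending to one.

At $\Sigma=I$, the three statistics in Eq.~\ref{eq:check} tend to $(1+\sqrt c)^2$, $1+c/\lambda$ and $c$. Thus $P(\cE')\to1$ and $J\to(1-\epsilon)(a-b)$, as required. Appendix~\ref{app:cons} proves regularity and coverage, which completes the proof of (ii).

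In the original coordinates, Eq.~\ref{eq:lin} is proportional to $a\Sigma_0^{-1}-b\Sigma_0^{-1}S\Sigma_0^{-1}$. This is the first-order precision matrix expansion of \citet{FE18}, with their coefficients $a=2$ and $b=1$ corrected for finite $c$.

\section{Restricted model families and several parameters}\label{sec:sub}

Suppose that all templates of interest lie in a known subspace of dimension $k$, with $k/n_s\to c\in(0,\infty)$ and any $n_d\ge k$. Restrict both the templates and the modes in $\cN$ to this subspace. Theorems~\ref{thm:match} and \ref{thm:cons} then hold with this value of $c$, and with the P22 likelihood applied to the projected data.

To see this, work again in coordinates with $\Sigma_0=I$. The components of the data and simulations orthogonal to the subspace are independent of the rest. Their law depends neither on $\theta$ nor on the choice of $\Sigma\in\cN$. They can be counted among the random numbers used by $L$, so the lower bounds apply. For the constructions, we first project orthogonally on to the subspace, which preserves $F_{\Sigma_0}$. This is the type of compression proposed by \citet{HJL00} and \citet{Ph21}.

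The lower bounds also carry over to a fixed number $n_\theta$ of parameters when $L$ is Gaussian with a positive-definite precision matrix $\Psi$. Let $L$ satisfy the hypotheses of part (i) of either theorem, with bound $D_*$, and let $\mu=E\theta$, where $E$ is uniformly random with orthonormal columns. For each fixed unit vector $u$, the template $Eu$ is typical. Taking $u$ in a fine finite net gives $E^T\Psi E\preceq[1/D_*+o_P(1)]I$ at $\Sigma_0$. Every marginalised variance is therefore inflated by at least $D_*-o_P(1)$.

\section{Summary}\label{sec:sum}

Table~\ref{tab} compares the bounds with the inflation of the P22 posterior. They refer to regular model-independent likelihoods and typical templates, in the large-dimension limit, when the fiducial covariance is exactly right.

\begin{table}
\centering
\caption{Limiting inflation of the parameter variance. $D_{\rm match}$ is a lower bound, attained for $c\le1/4$. $D_{\rm cons}$ is the exact infimum for all $c$. The ratio $450/650$ is that of the cosmic shear example in P22.}\label{tab}
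\begin{tabular}{lccccccc}
\hline
$c$ & 0.05 & 0.1 & 0.25 & 0.5 & 450/650 & 1 & 4\\
\hline
P22 & 1.053 & 1.111 & 1.333 & 2.000 & 3.250 & -- & --\\
$D_{\rm match}$ & 1.053 & 1.111 & 1.333 & 1.657 & 1.817 & 2.000 & 5.333\\
$D_{\rm cons}$ & 1.050 & 1.100 & 1.243 & 1.414 & 1.518 & 1.657 & 2.485\\
\hline
\end{tabular}
\end{table}

With at least four simulations per data point, the P22 posterior is optimal among matching likelihoods in this class. Allowing over-coverage saves little when high precision is wanted. To keep the inflation at $1+\epsilon$, with $\epsilon\le3-2\sqrt2$, one needs asymptotically
\begin{equation}
n_s\ge n_d/\epsilon ,
\end{equation}
whereas the P22 posterior needs $n_d/\epsilon+n_d$. For a 5 per cent target, these are $20n_d$ and $21n_d$ simulations. Prior knowledge helps much more when simulations are scarce: the optimal conservative inflation is finite at $n_s=n_d$ and then grows only as $\sqrt c$.

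\section{Conclusions}\label{sec:conc}

We have shown that, to first order in $c$, the Dodelson--Schneider inflation applies to every regular model-independent likelihood that keeps its coverage on $\cN$. For matching likelihoods with $c\le1/4$ it applies in full. The simulations cannot locate a weak excess of variance, so the likelihood must respond to the measured variance along every direction that might later be fitted. In doing so it inherits the noise in those measurements, whether or not an excess is present.

The assumptions show how the cost can be reduced. One can tailor the analysis to the models of interest, as in Section~\ref{sec:sub} or \citet{SP25}. One can assume enough about $\Sigma$ to exclude an error in a single unknown mode, in which case the coverage rests on that assumption. One can also use simulations that are more informative than independent draws of the data, by removing known noise terms \citep{FE18,HWS26} or by using control variates \citep{HW26}.

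Several questions remain. We have not found the exact matching optimum for $c>1/4$, and we do not claim that our two constructions arise from priors. They establish sharpness and have not been tuned for finite samples. Our theorems give no rates of convergence, and they do not cover non-Gaussian data or posteriors that stay non-Gaussian in the limit.

\section*{Data availability}

This work is analytic and involves no data.

\appendix

\section{Existence of an effective score}\label{app:score}

We prove Lemma~\ref{lem:score}. Let $\ell=\log L$, with $\ell=0$ where $L=0$. For a vector $h$, define
\begin{equation}
\Delta_h\ell(y)=\ell(y+h)-\ell(y),\qquad T(h)=\tfrac12[\ell(x-h)-\ell(x+h)] .
\end{equation}
Given $X$, the function $T$ is fixed, measurable and odd. In the first two steps, all estimates are uniform over $\Sigma\in\cN$ and over non-random vectors of bounded length.

\subsection{Behaviour along a line}

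For a unit vector $e$, write $x=x'+\xi e$ with $\xi=e^T\Sigma^{-1}x/F_\Sigma$. Then $\xi\sim N(0,1/F_\Sigma)$ is independent of $x'$. Let $q$ be the density proportional to $u\mapsto L(x'+ue)$, and let $q_0$ be the density of $N(\xi-\hat\theta,\hat\sigma^2)$. Both are independent of $\xi$, and regularity gives $\|q-q_0\|_1=o_P(1)$.

Regularity and Eq.~\ref{eq:cov} make $\hat\theta$ and $\log\hat\sigma$ tight. On any bounded interval, $\sup(1/q_0)$ is therefore $O_P(1)$, and the set where $|q/q_0-1|>\epsilon$ has length $o_P(1)$. For bounded $t$, the variable $\xi-t$ is tight, has bounded density, and is independent of this set. Hence
\begin{equation}\label{eq:line}
\ell(x-te)-\ell(x)=tJ\hat\theta-t^2J/2+o_P(1).
\end{equation}
It follows that $T(te)=tJ\hat\theta+o_P(1)$. For bounded $h$ we also get $T(h)=O_P(1)$, $T(\sqrt2h)=\sqrt2\,T(h)+o_P(1)$ and $\Delta_h^3\ell(x)=o_P(1)$. The last estimate remains true at $x+h'$ for bounded $h'$, because the likelihood ratio of a bounded Gaussian shift has bounded second moment.

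\subsection{Additivity}

We use the identity of \citet{D69},
\begin{equation}
\Delta_{h_1}\Delta_{h_2}\Delta_{h_3}\ell(y)=\sum_{A\subseteq\{1,2,3\}}(-1)^{|A|}\,\Delta^3_{a_A}\ell\Big(y+\sum_{i\in A}h_i\Big),\qquad a_A=-\sum_{i\in A}\frac{h_i}{i}.
\end{equation}
To check it, expand the third difference on the right. The term with $j$ steps is evaluated at $y+\sum_{i\in A}(1-j/i)h_i$. For $j=1,2,3$ it cancels in the sum over $A$, and $j=0$ gives the left-hand side. Therefore, for bounded $h$ and $h'$,
\begin{equation}\label{eq:add}
2[T(h)+T(h')-T(h+h')]=\Delta_{h+h'}\Delta_h\Delta_{h'}\ell(x-h-h')=o_P(1).
\end{equation}
By uniformity, we may apply these estimates under $P_0$ or $P_\lambda$ to the random vector $v$, and to further independent vectors $g,g'\sim N(0,I/n_d)$.

\subsection{Linearity in a typical direction}

First consider non-random odd functions $T_n$ such that $T_n(g)$ is tight and
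\begin{equation}\label{eq:polya}
T_n(g)+T_n(g')-\sqrt2\,T_n\big((g+g')/\sqrt2\big)=o_P(1).
\end{equation}
We claim that $T_n(g)=s_n^Tg+o_P(1)$ for some vectors $s_n$. It suffices to prove this along subsequences on which $T_n(g)$ converges in law. The limit law is unchanged by adding two independent copies and dividing by $\sqrt2$. It is therefore a centred Gaussian, possibly degenerate \citep{Po23}.

Clip $T_n$ at $\pm K_n$, with $K_n\to\infty$ slowly enough that the fourth moments stay bounded. This changes $T_n(g)$ with probability tending to zero, and Eq.~\ref{eq:polya} now holds in $L^2$. Take its conditional expectation given $g$. The Hermite component of $T_n$ of degree $j$ is multiplied by $1-2^{(1-j)/2}$, which is at least $1/2$ for $j\ge3$. The even components vanish, so all but the linear component tend to zero in $L^2$. This proves the claim.

Now let $s$ minimise $E[\min(1,|T(g)-s^Tg|)\mid X]$ to within $1/n$. Taking the first such point in a fixed list of rational vectors makes $s$ measurable. Its definition does not involve $\lambda$.

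Under $P_0$ or $P_\lambda$, Eq.~\ref{eq:polya} holds conditionally on $X$, in probability. By Markov's inequality, the conditional laws of $T(g)$ lie in a fixed tight family outside an event of arbitrarily small probability. If the minimum did not tend to zero in probability, we could thus select a sequence of values of $X$ that contradicts the claim. So $T(g)=s^Tg+o_P(1)$. Since $T(g)$ is tight, so is $\ip ss$. Together with Eq.~\ref{eq:line}, this proves the lemma under $P_0$.

\subsection{Linearity along the hidden mode}

Under $P_\lambda$, put $H(h)=\tanh[T(h)-s^Th]$. Eq.~\ref{eq:add} and the previous step give $H(v+g)-H(v)=o_P(1)$. By Lemma~\ref{lem:hide}, we may take $v\sim N(0,R/n_s)$ given $X$, with $\|R\|\le1/\delta$. The largest canonical correlation between $v$ and $v+g$ is then at most
\begin{equation}
\varrho=[n_d/(n_d+\delta n_s)]^{1/2},
\end{equation}
which is bounded away from one.

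For jointly Gaussian vectors, this also bounds the correlation between any square-integrable functions of them \citep{G41}. As $H$ is odd, both conditional means vanish, and
\begin{equation}
E\big[(H(v+g)-H(v))^2\mid X\big]\ge(1-\varrho)\,E\big[H(v)^2\mid X\big].
\end{equation}
Since $H$ is bounded, the left-hand side is $o_P(1)$. Thus $T(v)=s^Tv+o_P(1)$. Dividing by $|v|\to\sqrt{r_*}$ and using Eq.~\ref{eq:line} gives $J\hat\theta=s^Te+o_P(1)$. \hfill$\square$

\section{Coverage of the improved matching likelihood}\label{app:match}

We prove Eq.~\ref{eq:loo}. It is a leave-one-out relation of the kind used in covariance shrinkage \citep[e.g.][]{LP11}. We give a direct argument that needs no assumption on $\Sigma$. All estimates are on the event $\cE$.

Fix an integer $q$. Let the columns of $W$ be $q$ further independent draws from $N(0,\Sigma)$, and put $Q=S+WW^T/n$ and $R_Q=(\zeta-Q)^{-1}$. By rotation invariance of the enlarged sample, $W^T=\sqrt n\,UQ^{1/2}$. Here $U$ is the $q\times n_d$ corner of a uniformly random orthogonal matrix of size $n+q$, independent of $Q$. For a vector $u$ determined by $Q$, and for $Q\phi(Q)$ of bounded norm, it follows that
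\begin{equation}\label{eq:rot}
W^Tu=\sqrt{u^TQu}\;g,\qquad \frac1nW^T\phi(Q)W=\frac{\Tr[Q\phi(Q)]}{n}I_q+o_P(1),
\end{equation}
where $g$ converges in law to $N(0,I_q)$.

Taking $u$ to be the top eigenvector of $Q$ gives $\|S\|\ge\|Q\|[1-O_P(1/n)]$. So, outside an event of vanishing probability, the spectrum of $Q$ lies in $[\delta,\zeta-\delta/2]$. By eigenvalue interlacing, $1+\Tr(QR_Q)/n=\hat\omega+o_P(1)$. The resolvent identities and Eq.~\ref{eq:rot} now give
\begin{align}
Q^{-1}W&=S^{-1}W\,(I_q-W^TQ^{-1}W/n)=S^{-1}W\,[(1-c)I_q+o_P(1)],\\
R_QW&=R_SW\,(I_q+W^TR_QW/n)=R_SW\,[\hat\omega I_q+o_P(1)].
\end{align}
Both $e^TQ^{-1}W$ and $e^TR_QW$ are $O_P(1)$ by Eq.~\ref{eq:rot}, and hence so are $e^TS^{-1}W$ and $e^TR_SW$. Comparing with Eq.~\ref{eq:newPsi},
\begin{equation}\label{eq:two}
W^Th(Q)e=W^T\Psi e+o_P(1).
\end{equation}
The resolvent identities and $\|W\|\le\sqrt{n\zeta}$ also give $|h(Q)e-h(S)e|=O_P(n^{-1/2})$. Consequently $e^TQh(Q)^2e=e^TSh(S)^2e+o_P(1)$.

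Take squared lengths in Eq.~\ref{eq:two}, using Eq.~\ref{eq:rot} on the left and the independence of $W$ and $S$ on the right:
\begin{equation}
e^TSh(S)^2e\;|g|^2=e^T\Psi\Sigma\Psi e\;|g'|^2+o_P(1),\qquad g'\sim N(0,I_q).
\end{equation}
Neither quadratic form depends on $q$, and the first is bounded. For large $q$, both $|g|^2/q$ and $|g'|^2/q$ are close to one with high probability. Letting $q\to\infty$ after $n\to\infty$ proves Eq.~\ref{eq:loo}. \hfill$\square$

\section{Coverage of the conservative likelihood}\label{app:cons}

\subsection{A cubic inequality}

We first show that, for $0\le y\le1+\sqrt c$,
\begin{equation}\label{eq:cubic}
f(y)>0,\qquad C(y):=f(y)-yf(y)^2-b^2cy\ge0 .
\end{equation}
For $c\le3-2\sqrt2$ we have $a=2/(1+c)^2$ and
\begin{equation}
C(y)=b^2\left(y-\frac{1+c}{1-c}\right)^2(2-y).
\end{equation}
Both claims follow because $1+\sqrt c<2<a/b$.

For larger $c$, put $p=(2+\sqrt2)/4$, $k=(1+\sqrt c)/\sqrt{8c}$ and $y=(1+\sqrt c)(1-u)$, with $0\le u\le1$. Then $(1+\sqrt c)f(y)=p+ku>0$. Using $p(1-p)=1/8$,
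\begin{equation}
(1+\sqrt c)\,C(y)=(p-k/\sqrt2)\,u+k(2p-k)\,u^2+k^2u^3 .
\end{equation}
The condition $c\ge3-2\sqrt2$ is equivalent to $k\le\sqrt2\,p$, so every coefficient is non-negative. This proves Eq.~\ref{eq:cubic}.

By continuity, we can choose $\delta$ in Section~\ref{sec:attain} so small that
\begin{equation}\label{eq:slack}
f(y)\ge\delta,\qquad(1-\epsilon)\,[yf(y)^2+b^2c'y]\le f(y)
\end{equation}
whenever $0\le y\le1+\sqrt c+2\delta$ and $0\le c'\le c+2\delta$.

\subsection{What the checks on $S$ imply}

Consider any sequence of covariances and put $c'=\Tr\Sigma^2/n$. We show that $P(\cE')\to0$ along any subsequence on which the following condition fails:
\begin{equation}\label{eq:good}
\|\Sigma\|\le1+\sqrt c+2\delta\quad\text{and}\quad c'\le c+2\delta .
\end{equation}

Let $G$ be the $n\times n$ matrix with entries $x_i^Tx_j/n$, for $1\le i,j\le n$. It has the same non-zero eigenvalues as $S$, so $\Tr(\zeta-G)^{-1}/n=\hat\omega/\zeta$. Separating the top mode of $\Sigma$ gives $G=K+\|\Sigma\|gg^T/n$, where $K\succeq0$ and $g\sim N(0,I_n)$ is independent of $K$. On $\cE'$ we have $K\preceq G\preceq\zeta'I$, and therefore
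\begin{equation}
1>\|\Sigma\|\,\frac{g^T(\zeta-K)^{-1}g}{n}=\|\Sigma\|\left[\frac{\hat\omega}{\zeta}+o_P(1)\right].
\end{equation}
The equality uses concentration of the quadratic form given $K$, followed by interlacing. The second check in Eq.~\ref{eq:check} then gives $P(\cE')\to0$ if $\|\Sigma\|>1+\sqrt c+2\delta$.

If $\|\Sigma\|$ is bounded, the Gaussian Poincar\'e inequality shows that $\Tr S$ and $\Tr S^2$ have bounded variances. Also $E\Tr S^2=(1+1/n)\Tr\Sigma^2+(\Tr\Sigma)^2/n$. The third statistic in Eq.~\ref{eq:check} is thus $c'+o_P(1)$, and $P(\cE')\to0$ if $c'>c+2\delta$.

\subsection{Coverage}

Suppose that Eq.~\ref{eq:good} holds. Conditioning on the numbers $e^Tx_i$ gives
\begin{equation}
Se=\frac{\chi^2_n}{n}\,\Sigma e+\frac{(\chi^2_n\,e^T\Sigma e)^{1/2}}{n}\,w,\qquad w\sim N\!\left(0,\ \Sigma-\frac{\Sigma ee^T\Sigma}{e^T\Sigma e}\right),
\end{equation}
with $w$ independent of $\chi_n^2$. Here $w^T\Sigma w/n=c'+o_P(1)$, and the product of $w$ with any bounded non-random vector is $O_P(1)$. For $\Psi$ as in Eq.~\ref{eq:lin}, it follows that
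\begin{align}
e^T\Psi e&=(1-\epsilon)\,e^Tf(\Sigma)e+o_P(1),\\
e^T\Psi\Sigma\Psi e&=(1-\epsilon)^2\,e^T[\Sigma f(\Sigma)^2+b^2c'\Sigma]e+o_P(1).
\end{align}
Apply Eq.~\ref{eq:slack} to each eigenvalue of $\Sigma$. With probability tending to one, $e^T\Psi e$ is bounded above and away from zero, so the posterior is a proper Gaussian. The variance in Eq.~\ref{eq:sand} is at most $1+o_P(1)$.

Outside $\cE'$ we use Eq.~\ref{eq:fall}, which is regular and for which that variance tends to one. Hence $L$ is regular. For every sequence of covariances and templates, the conditional variance of $\hat\theta/\hat\sigma$ is at most $1+o_P(1)$, which gives Eq.~\ref{eq:cov}. \hfill$\square$

\end{document}
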